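\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\val}{\mathbf{val}}
\newcommand{\V}{\mathbf{V}}

\begin{document}

\title{Limit values in frequency-dependent games with separable payoffs: an elementary approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-sum repeated games with finite action sets whose stage payoff is a matrix payoff plus a linear function of the frequency of past actions. Abdou and Pnevmatikos (2019) stated that the $N$-stage and the discounted values both converge to the value of a differential game on $[0,1]$. The discounted half is false, and they have withdrawn it. We give a short proof of the corrected theorem. The differential game has a value, and the $N$-stage values converge to it from every initial state. The discounted values converge to the value of the discounted differential game on the half-line. One argument gives all of this, with an error bound, from the minmax theorem and Fubini's theorem. For one-player games we also determine exactly when the two limits agree.
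\end{abstract}

\section*{Introduction}

In a frequency-dependent game, what the players earn today is affected by how often each action has been used before. The model goes back to \cite{BW03} and \cite{JBW03}, and it describes cumulative effects such as habits or pollution. \cite{AP19} studied the zero-sum case with finite action sets and separable payoffs. There, a matrix $A$ evaluates the current pair of actions, a matrix $H$ evaluates the empirical distribution of the earlier pairs, and the two amounts are added. Their main result (Theorem 3.3) asserts that, for every initial state $z$, the $N$-stage value $\V_N(z)$ and the discounted value $\V_\lambda(z)$ both tend to $W(0,0)$. This is the value of a differential game on $[0,1]$ which starts at the origin, where its running payoff is discontinuous. The proof uses viscosity solutions away from the origin, a passage to the limit at the origin, a comparison of recursive formulas, and the approximation theorem of \cite{S99}.

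That statement cannot be proved as printed. In a recent correction, \cite{AP26} give a one-player game in which the two limits differ, and they withdraw the discounted half. We prove the $N$-stage half at full strength, including the existence of $W(0,0)$, together with the correct form of the discounted half. For all $A$, $H$ and $z$,
\begin{align*}
\lim_{N\to\infty}\V_N(z)&=W(0,0)=\int_0^1\val\big(A+\ln(1/s)H\big)\,ds,\\
\lim_{\lambda\to0}\V_\lambda(z)&=W_{\exp}=\int_0^\infty\val\big(e^{-s}A+E_1(s)H\big)\,ds.
\end{align*}
Here $\val$ is the value of a matrix game, $E_1(s)=\int_s^\infty e^{-r}r^{-1}dr$, and $W_{\exp}$ is the value of the same differential game played on the half-line with discount rate $1$.

The idea is as follows. In continuous time the state has total mass $s$ at time $s$, whatever the players do. So one exchange of integrals turns the payoff into an integral of matrix games $M(s)$, in which the state and its discontinuity no longer appear. We freeze $M$ on intervals of length $\delta$. Up to a small uniform error in the payoff, the differential game and the repeated game then both reduce to the sequence of unrelated matrix games $M(\delta),M(2\delta),\dots$, where it is optimal to play each one optimally.

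The closest earlier work is the following. According to \cite{AP26}, the working paper of \cite{P26} obtains both limits for all separable games, with integral representations, by a direct argument. We therefore claim no novelty for the existence of the limits or for such formulas. We know that paper only from this description and cannot compare the proofs in detail. The correction itself treats its example by exchanging sums, estimating the resulting discrete coefficients and applying dominated convergence. For the identity $\lim\V_N=W(0,0)$ and for the independence of the initial state, it still relies on \cite{AP19}. Our simplification is to make the exchange only once, in continuous time. No discrete coefficient has to be computed or estimated, and the two evaluations and all initial states are treated together. The differential game is solved by the same mixed actions, with no dynamic programming, partial differential equation or measurable selection.

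The individual ideas have precedents. The affine structure of $\V_N$ and the logarithmic coefficient of $H$ appear in Proposition 1.1 and Corollary 1.2 of \cite{AP19}. It is classical that differential games which are linear in the state can be solved with controls depending on time alone; see \cite{CW74} and \cite{DFJ85}. Reading a long repeated game in continuous time is the method of \cite{V92}, \cite{L02} and \cite{CLS12}.

\medskip
\noindent\textbf{Structure of the paper.} Section \ref{s:model} presents the repeated game. Section \ref{s:diff} solves the differential game. Section \ref{s:limit} proves the main theorem and then compares the two limits. Section \ref{s:concl} contains closing comments.

\section{The frequency-dependent game and preliminaries}\label{s:model}

\subsection{Definitions}

Fix nonempty finite sets $I,J$ and matrices $A=[a_{ij}]$ and $H$ in $\mathbb{R}^{I\times J}$. On this space, $(e_{ij})$ is the canonical basis, $\langle\cdot,\cdot\rangle$ the inner product, $|\cdot|$ the $\ell^1$ norm and $\|\cdot\|$ the $\ell^\infty$ norm. Put $\mathcal{Z}=\mathbb{N}^{I\times J}$, $\mathcal{Q}=\mathbb{R}_+^{I\times J}$ and $C=\|A\|+\|H\|$. Define $h:\mathcal{Q}\to\mathbb{R}$ by
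\[
h(q)=\langle H,q\rangle/|q|\quad\text{for }q\ne0,\qquad h(0)=0.
\]
The game starts from a state $z_0=z\in\mathcal{Z}$. At each stage $t\ge1$, knowing all earlier actions, the players simultaneously choose $i_t\in I$ and $j_t\in J$. Player 2 pays $g_t$ to Player 1 and the state moves to $z_t$, where
\[
g_t=a_{i_tj_t}+h(z_{t-1}),\qquad z_t=z_{t-1}+e_{i_tj_t}.
\]
A play is a sequence $\omega=(i_t,j_t)_{t\ge1}$. Behavioral strategies $\sigma$ and $\tau$ map finite histories to the simplices $\Delta(I)$ and $\Delta(J)$, and they induce an expectation $\mathbb{E}_{\sigma,\tau}$ over plays.

\medskip
\noindent\textbf{Notation.} We write $(u\otimes v)_{ij}=u_iv_j$. By the minmax theorem \citep{vN28}, every $B\in\mathbb{R}^{I\times J}$ has a value $\val B$ and an optimal pair $(x,y)\in\Delta(I)\times\Delta(J)$, that is,
\begin{equation}\label{e:minmax}
\langle B,u\otimes y\rangle\le\val B\le\langle B,x\otimes v\rangle\qquad\text{for all }u\in\Delta(I),\ v\in\Delta(J).
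\end{equation}
If a payoff function is changed by at most $c$ everywhere, its $\sup\inf$ and its $\inf\sup$ change by at most $c$. We refer to this by saying that values are \emph{nonexpansive}. In particular, $|\val B-\val B'|\le\|B-B'\|$.

\medskip
The next inequality also underlies Lemma 2.1 of \cite{AP19}.

\begin{lemma}\label{l:h}
For $q,q'\in\mathcal{Q}$ with $q\neq0$, we have $|h(q)-h(q')|\le2\|H\|\min\{1,|q-q'|/|q|\}$.
\end{lemma}

\begin{proof}
Use $|h|\le\|H\|$ and the identity $|q|\,(h(q)-h(q'))=\langle H,q-q'\rangle+(|q'|-|q|)\,h(q')$, which also holds when $q'=0$.
\end{proof}

\subsection{The $N$-stage and discounted values}

A \emph{weight} is a nonincreasing function $f:(0,\infty)\to[0,1]$ with $\int_0^\infty f=1$. Given a step $\delta>0$, let stage $t$ occupy the interval $T_t=((t-1)\delta,t\delta]$, and set
\[
\gamma_{f,\delta}(z,\omega)=\sum_{t\ge1}g_t\int_{T_t}f(s)\,ds,\qquad
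\V_{f,\delta}(z)=\sup_\sigma\inf_\tau\mathbb{E}_{\sigma,\tau}\,\gamma_{f,\delta}(z,\omega).
\]
The two usual evaluations are special cases.
\begin{itemize}
\item If $f=\mathbf{1}_{(0,1]}$ and $\delta=1/N$, the payoff is $\frac1N\sum_{t=1}^Ng_t$, and $\V_{f,\delta}$ is $\V_N$.
\item If $f(s)=e^{-s}$ and $\delta=-\ln(1-\lambda)$ with $\lambda\in(0,1)$, the payoff is $\sum_{t\ge1}\lambda(1-\lambda)^{t-1}g_t$, and $\V_{f,\delta}$ is $\V_\lambda$.
\end{itemize}
All errors will be measured by the nondecreasing function
\[
\rho(\eta)=\int_0^\infty f(s)\min\{1,\eta/s\}\,ds,\qquad\eta>0.
\]
It tends to $0$ with $\eta$. Indeed, splitting the integral at $\eta$ and at $1$ gives
\begin{equation}\label{e:rho}
\rho(\eta)\le\eta\,\big(2+\ln(1/\eta)\big)\qquad\text{for }0<\eta\le1.
\end{equation}

\section{The differential game}\label{s:diff}

\subsection{The game $\mathcal{G}_f$ and its payoff}

Fix a weight $f$. A \emph{path} is a measurable map $p:(0,\infty)\to\Delta(I\times J)$. Its trajectory and its payoff are
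\[
q(s)=\int_0^sp(r)\,dr,\qquad G_f(p)=\int_0^\infty f(s)\big(\langle A,p(s)\rangle+h(q(s))\big)\,ds.
\]
In the game $\mathcal{G}_f$, the players use measurable controls $u:(0,\infty)\to\Delta(I)$ and $v:(0,\infty)\to\Delta(J)$, which produce the path $u\otimes v$. A non-anticipative strategy of Player 1 is a map $\alpha$ from controls $v$ to controls $u$ such that, for each $s$, the restriction of $\alpha[v]$ to $(0,s]$ depends only on that of $v$. Strategies $\beta$ of Player 2 are defined symmetrically. Put
\[
W_f^-=\sup_\alpha\inf_vG_f(\alpha[v]\otimes v),\qquad W_f^+=\inf_\beta\sup_uG_f(u\otimes\beta[u]).
\]
If these numbers are equal, they define the value $W_f$.

For $f=\mathbf{1}_{(0,1]}$ nothing after time $1$ matters, and $\mathcal{G}_f$ is the game $\mathcal{G}(0,0)$ of \cite{AP19}. We then write $W(0,0)$ for $W_f$. For $f(s)=e^{-s}$ we write $W_{\exp}$.

\medskip
\noindent\textbf{Notation.} For $s>0$, let
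\[
k(s)=\int_s^\infty\frac{f(r)}{r}\,dr,\qquad M(s)=f(s)A+k(s)H.
\]
The number $k(s)$ is the total weight that later payoffs give to the actions played at time $s$. Let $M_\delta$ be the step function equal to $M(t\delta)$ on $T_t$.

\begin{lemma}\label{l:M}
The function $M$ is integrable on $(0,\infty)$, and for every path $p$ and every $\delta>0$,
\[
G_f(p)=\int_0^\infty\langle M(s),p(s)\rangle\,ds,\qquad\int_0^\infty\|M(s)-M_\delta(s)\|\,ds\le C\rho(\delta).
\]
\end{lemma}

\begin{proof}
By Fubini's theorem, $\int_0^\eta k=\int_0^\infty\frac{f(r)}{r}\min\{r,\eta\}\,dr=\rho(\eta)\le1$ for all $\eta>0$. Hence $k$ and $M$ are integrable. Since $|q(r)|=r$, the same theorem gives
\[
\int_0^\infty f(r)h(q(r))\,dr=\int_0^\infty\frac{f(r)}{r}\int_0^r\langle H,p(s)\rangle\,ds\,dr=\int_0^\infty k(s)\langle H,p(s)\rangle\,ds,
\]
which proves the identity.

For the inequality, let $\varphi$ be $f$ or $k$. As $\varphi$ is nonincreasing,
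\[
0\le\varphi(s)-\varphi(t\delta)\le\varphi(s)-\varphi(s+\delta)\qquad\text{for }s\in T_t.
\]
The integral of the right-hand side over $(0,\infty)$ is $\int_0^\delta\varphi\le\rho(\delta)$. Multiply the bound for $f$ by $\|A\|$ and the bound for $k$ by $\|H\|$, and add.
\end{proof}

\subsection{Existence of the value in $\mathcal{G}_f$}

For each $t\ge1$, choose an optimal pair $(x_t,y_t)$ in the matrix game $M(t\delta)$. Define
\[
F_\delta(p)=\int_0^\infty\langle M_\delta(s),p(s)\rangle\,ds,\qquad
S_\delta=\int_0^\infty\val M_\delta(s)\,ds=\delta\sum_{t\ge1}\val M(t\delta).
\]
By Lemma \ref{l:M}, these converge absolutely, and for every path $p$,
\begin{equation}\label{e:freeze}
|G_f(p)-F_\delta(p)|\le C\rho(\delta),\qquad\Big|S_\delta-\int_0^\infty\val M(s)\,ds\Big|\le C\rho(\delta).
\end{equation}

\begin{theorem}\label{t:diff}
For every weight $f$, the game $\mathcal{G}_f$ has the value $W_f=\int_0^\infty\val M(s)\,ds$.
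\end{theorem}

\begin{proof}
Let $x$ and $y$ be the controls equal to $x_t$ and $y_t$ on $T_t$. Integrating \eqref{e:minmax} gives
\[
F_\delta(u\otimes y)\le S_\delta\le F_\delta(x\otimes v)\qquad\text{for all controls }u,v.
\]
Hence $\sup_\alpha\inf_vF_\delta(\alpha[v]\otimes v)=S_\delta$: the constant strategy $\alpha\equiv x$ obtains at least $S_\delta$, and the control $v=y$ holds every $\alpha$ to at most $S_\delta$. Symmetrically, $\inf_\beta\sup_uF_\delta(u\otimes\beta[u])=S_\delta$. Since values are nonexpansive, \eqref{e:freeze} shows that $W_f^-$ and $W_f^+$ both lie within $2C\rho(\delta)$ of $\int_0^\infty\val M$. Now let $\delta\to0$.
\end{proof}

\section{Existence of the limit values}\label{s:limit}

\subsection{The main theorem}

To a play $\omega$ we attach the path $p_\omega$ equal to $e_{i_tj_t}$ on $T_t$.

\begin{lemma}\label{l:play}
For every $z\in\mathcal{Z}$ and every play $\omega$,
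\[
|\gamma_{f,\delta}(z,\omega)-G_f(p_\omega)|\le2\|H\|\,\rho\big((|z|+1)\delta\big).
\]
\end{lemma}

\begin{proof}
The terms involving $A$ are the same in both payoffs. For $s\in T_t$, the trajectory of $p_\omega$ is
\[
q(s)=\delta(z_{t-1}-z)+\big(s-(t-1)\delta\big)e_{i_tj_t},
\]
so $|q(s)-\delta z_{t-1}|\le(|z|+1)\delta$. As $|q(s)|=s$ and $h(\delta z_{t-1})=h(z_{t-1})$, Lemma \ref{l:h} gives
\[
|h(q(s))-h(z_{t-1})|\le2\|H\|\min\{1,(|z|+1)\delta/s\}.
\]
Multiply by $f(s)$ and integrate.
\end{proof}

\begin{theorem}\label{t:main}
For every weight $f$, every $\delta>0$ and every $z\in\mathcal{Z}$,
\begin{equation}\label{e:main}
|\V_{f,\delta}(z)-W_f|\le4C\rho\big((|z|+1)\delta\big).
\end{equation}
In particular, for every $z\in\mathcal{Z}$,
\begin{align}
\lim_{N\to\infty}\V_N(z)&=W(0,0)=\int_0^1\val\big(A+\ln(1/s)H\big)\,ds,\label{e:N}\\
\lim_{\lambda\to0}\V_\lambda(z)&=W_{\exp}=\int_0^\infty\val\big(e^{-s}A+E_1(s)H\big)\,ds.\label{e:lambda}
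\end{align}
\end{theorem}

\begin{proof}
Consider the repeated game in which the payoff of a play $\omega$ is
\[
F_\delta(p_\omega)=\delta\sum_{t\ge1}M(t\delta)_{i_tj_t}.
\]
Suppose Player 1 uses $x_t$ at each stage $t$, whatever the history. Against any $\tau$, the conditional expectation of $M(t\delta)_{i_tj_t}$ given the past is at least $\val M(t\delta)$, by \eqref{e:minmax}. Since $\sum_t\|M(t\delta)\|<\infty$, we may take expectations term by term, so Player 1 guarantees $S_\delta$. Likewise, Player 2 holds the expected payoff to at most $S_\delta$ by using $y_t$ at stage $t$. This game therefore has the value $S_\delta$.

Put $\eta=(|z|+1)\delta\ge\delta$. By Lemma \ref{l:play} and \eqref{e:freeze}, $|\gamma_{f,\delta}(z,\omega)-F_\delta(p_\omega)|\le3C\rho(\eta)$ for every play. Values are nonexpansive, so $|\V_{f,\delta}(z)-S_\delta|\le3C\rho(\eta)$. Also $|S_\delta-W_f|\le C\rho(\eta)$, by \eqref{e:freeze} and Theorem \ref{t:diff}. This proves \eqref{e:main}.

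By \eqref{e:rho}, the bound tends to $0$ with $\delta$. For $f=\mathbf{1}_{(0,1]}$ we have $k(s)=\ln(1/s)$ on $(0,1]$ and $k(s)=0$ for $s>1$. For $f(s)=e^{-s}$ we have $k=E_1$. This gives \eqref{e:N} and \eqref{e:lambda}.
\end{proof}

\begin{remark}
For fixed $z$, the error in \eqref{e:N} is $O(\ln N/N)$ and the error in \eqref{e:lambda} is $O(\lambda\ln(1/\lambda))$. The proof also provides strategies with this accuracy. In the $N$-stage game, for instance, it is enough to play optimally in $A+\ln(N/t)H$ at stage $t$.
\end{remark}

\begin{remark}
Starting the differential game from $q_0\in\mathcal{Q}\setminus\{0\}$ replaces $q(s)$ by $q_0+q(s)$. By Lemma \ref{l:h}, this changes every payoff by at most $2\|H\|\rho(|q_0|)$. So the lower and upper values from $q_0$ tend to $W_f$ as $q_0\to0$. This recovers the description of $W(0,0)$ as a limit in Theorem 2.3 of \cite{AP19}.
\end{remark}

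\subsection{Comparison of the two limits}

By Theorem \ref{t:main}, the original statement holds for a pair $(A,H)$ exactly when the integrals in \eqref{e:N} and \eqref{e:lambda} are equal. For one player we can make this condition explicit, which also shows that the correction is needed. The argument writes the exponential weight as a mixture of uniform weights, a classical device used in dynamic programming by \cite{LS92}.

\begin{proposition}\label{p:one}
Suppose that $J$ is a singleton. Then $W_{\exp}\le W(0,0)$, with equality if and only if some action $i\in I$ maximizes both of the column vectors $A$ and $H$.
\end{proposition}

\begin{proof}
Here $\val$ is the largest coordinate of a vector. Take $f(s)=e^{-s}$, and put $B(a)=A+\ln(1/a)H$ for $a\in(0,1]$. Integration by parts gives $E_1(s)=\int_s^\infty e^{-r}\ln(r/s)\,dr$. Thus $M(s)=\int_s^\infty e^{-r}B(s/r)\,dr$, and so
\begin{equation}\label{e:jensen}
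\val M(s)\le\int_s^\infty e^{-r}\val B(s/r)\,dr.
\end{equation}
Since $\val B$ is integrable on $(0,1]$, we may integrate in $s$ and exchange the integrals:
\[
W_{\exp}\le\int_0^\infty e^{-r}\int_0^r\val B(s/r)\,ds\,dr=W(0,0)\int_0^\infty re^{-r}\,dr=W(0,0).
\]
An action that maximizes $A$ and $H$ maximizes every $B(a)$, and then \eqref{e:jensen} is an equality for all $s$.

Conversely, if $W_{\exp}=W(0,0)$, then \eqref{e:jensen} is an equality for some $s$. Let $i$ maximize $M(s)$. The function $r\mapsto e^{-r}\big(\val B(s/r)-B(s/r)_i\big)$ is continuous and nonnegative on $(s,\infty)$ and has integral zero, so it vanishes. Hence $i$ maximizes $A+cH$ for every $c>0$. Letting $c\to0$ and $c\to\infty$ shows that $i$ maximizes both $A$ and $H$.
\end{proof}

In particular, the two limits differ for $A=(0,1)^\top$ and $H=(1,0)^\top$. This is the counterexample of \cite{AP26}, who compute $\lim\V_N=1+1/e\approx1.368$ and $\lim\V_\lambda\approx1.281$.

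\section{Conclusion and perspectives}\label{s:concl}

With finite action sets and separable payoffs, the repeated game and the differential game are uniformly close to the same sequence of matrix games. This one fact gives the value of the differential game, both limit values and their independence of the initial state. The matrices depend on the weight $f$, which is why the two limits need not agree. The exchange of integrals in Lemma \ref{l:M} requires the frequency term to be linear and separate from the current actions. If the two interact, the payoff contains products of actions played at different times, and the present argument does not apply.

\begin{thebibliography}{99}

\bibitem[Abdou and Pnevmatikos(2019)]{AP19}
J.~M. Abdou and N.~Pnevmatikos. Asymptotic value in frequency-dependent games with separable payoffs: a differential approach. \emph{Dynamic Games and Applications}, 9(2):295--313, 2019. arXiv:1901.06522.

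\bibitem[Abdou and Pnevmatikos(2026)]{AP26}
J.~M. Abdou and N.~Pnevmatikos. Correction to: Asymptotic value in frequency-dependent games with separable payoffs: a differential approach. arXiv:2612.44963, December 2026.

\bibitem[Brenner and Witt(2003)]{BW03}
T.~Brenner and U.~Witt. Melioration learning in games with constant and frequency-dependent pay-offs. \emph{Journal of Economic Behavior and Organization}, 50:429--448, 2003.

\bibitem[Cardaliaguet et~al.(2012)]{CLS12}
P.~Cardaliaguet, R.~Laraki and S.~Sorin. A continuous time approach for the asymptotic value in two-person zero-sum repeated games. \emph{SIAM Journal on Control and Optimization}, 50:1573--1596, 2012.

\bibitem[Clemhout and Wan(1974)]{CW74}
S.~Clemhout and H.~Y. Wan, Jr. A class of trilinear differential games. \emph{Journal of Optimization Theory and Applications}, 14:419--424, 1974.

\bibitem[Dockner et~al.(1985)]{DFJ85}
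E.~Dockner, G.~Feichtinger and S.~J{\o}rgensen. Tractable classes of nonzero-sum open-loop Nash differential games: theory and examples. \emph{Journal of Optimization Theory and Applications}, 45:179--197, 1985.

\bibitem[Joosten et~al.(2003)]{JBW03}
R.~Joosten, T.~Brenner and U.~Witt. Games with frequency-dependent stage payoffs. \emph{International Journal of Game Theory}, 31:609--620, 2003.

\bibitem[Laraki(2002)]{L02}
R.~Laraki. Repeated games with lack of information on one side: the dual differential approach. \emph{Mathematics of Operations Research}, 27:419--440, 2002.

\bibitem[Lehrer and Sorin(1992)]{LS92}
E.~Lehrer and S.~Sorin. A uniform Tauberian theorem in dynamic programming. \emph{Mathematics of Operations Research}, 17:303--307, 1992.

\bibitem[Pnevmatikos(2026)]{P26}
N.~Pnevmatikos. Limit values and uniform optimality in frequency-dependent games with separable payoffs. Working paper, 2026. As cited in Abdou and Pnevmatikos (2026).

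\bibitem[Souganidis(1999)]{S99}
P.~E. Souganidis. Two-player, zero-sum differential games and viscosity solutions. In \emph{Stochastic and Differential Games}, pages 69--104. Springer, 1999.

\bibitem[Vieille(1992)]{V92}
N.~Vieille. Weak approachability. \emph{Mathematics of Operations Research}, 17:781--791, 1992.

\bibitem[von Neumann(1928)]{vN28}
J.~von Neumann. Zur Theorie der Gesellschaftsspiele. \emph{Mathematische Annalen}, 100:295--320, 1928.

\end{thebibliography}

\end{document}
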